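# The Price of Polynomial-Time Linearization in Generalized Nonlinear Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound methods for generalized nonlinear multiplicative programming enclose the logarithm of a product of powers of posynomials between two affine functions on a box. This paper asks how close to the narrowest enclosure one can come in polynomial time. For $M$ terms, one semidefinite program gives a gap at most $6M^{1/R}/R^2$ times the least gap on the $R$ times larger concentric box. This holds for every $R\ge1$ at which that least gap is at most half the smallest power. For each fixed $R$, the exponent $1/R$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The loss disappears at $R=(\frac12+o(1))\ln M/\ln\ln M$. This threshold, including the constant $\frac12$, cannot be lowered by bounding the terms separately with polynomials of degree at most three. No polynomial-time procedure lowers it to $(\ln M)^{1/3-\varepsilon}$ unless NP has randomized quasi-polynomial algorithms.

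## 1. Introduction

Consider the generalized nonlinear multiplicative program

$$
(\mathrm{MP})\quad \min f_0(y)\quad\text{s.t.}\quad f_j(y)\le1\ (j=1,\dots,p),\quad f_{p+1}(y)\ge1,\quad 0<y^L\le y\le y^U,
$$

in which each $f_j$ is a product of positive powers of posynomials. In the variables $x=\ln y\in\mathbb R^n$, each $\ln f_j$ is a convex function of the form

$$
F(x)=\sum_{k=1}^T\gamma_k\ln\sum_{l=1}^{m_k}\beta_{kl}\,e^{\alpha_{kl}\cdot x},\qquad \gamma_k,\beta_{kl}>0. \tag{1}
$$

Write $M=\sum_k m_k$ for the number of terms and $\gamma_{\min}=\min_k\gamma_k$.

Yang, Shen, and Pei [1] solve (MP) by rectangular branch and bound. Their bounds come from a two-part linearization, which extends [2, 3]. First the logarithms and then the exponentials in (1) are replaced by a secant or by the tangent parallel to it. On a box $\Omega$ this gives affine functions with $\mathrm{LF}\le F\le\mathrm{UF}$. For any such pair, call $\max_\Omega(\mathrm{UF}-\mathrm{LF})$ its *gap*, and let $W(\Omega)$ be the least possible gap. The errors of the two-part linearization vanish as $\Omega$ shrinks [1], but this does not compare them with $W(\Omega)$. How close to the best linearization can a polynomial-time procedure come?

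The difficulty lies in the reversed constraint. Any tangent plane is a valid lower bound, whereas validating an upper bound means maximizing a convex function over a box. As we show, even a factor $M^{1-\varepsilon}$ is out of reach unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We therefore also compare the computed gap with $W(\Omega_R)$, where $\Omega_R$ is $\Omega$ enlarged $R$ times about its center. Ben-Tal and Nemirovski [4] measure approximations of robust constraints by such an enlargement.

Bounds for log-sum-exp functions on boxes have also been developed for robust geometric programming [5, 6] and neural network verification [7]. We know of no earlier guarantee of the present kind for them. The closest results concern maximizing $\sum_l|a_l\cdot x|^q$ over a cube. For $q=2$, semidefinite programming is accurate within $\pi/2$ [8, 9]. For fixed $q>2$, even almost polynomial factors are quasi-NP-hard [10]. The exponential function turns out to lie between these cases.

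1. One semidefinite program gives a gap at most $6M^{1/R}R^{-2}W(\Omega_R)$, simultaneously for all $R\ge1$ with $W(\Omega_R)\le\gamma_{\min}/2$ (Theorem 4). The factor reaches 1 at $R=(\frac12+o(1))\ln M/\ln\ln M$. On an explicit family, the two-part linearization loses $M/R^2$ (Example 12).
2. For fixed $R$, the exponent $1/R$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A constant loss at $R=(\ln M)^{1/3-\varepsilon}$ would give randomized quasi-polynomial algorithms for NP (Theorem 9).
3. With no complexity assumption, the order $\ln M/\ln\ln M$ is optimal for methods that bound each term by a polynomial of fixed degree. The constant $\frac12$ is optimal for degrees two and three (Theorem 10).
4. For a single posynomial, loss 1 needs no restriction on $W(\Omega_R)$ if $R$ is doubled (Corollary 5). For products, the restriction is necessary unless NP has quasi-polynomial algorithms (Theorem 11).

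Section 2 reformulates the question. Section 3 develops the bounding strategies. Section 4 states the algorithm and proves the results above. Examples follow in Section 5 and concluding remarks in Section 6.

## 2. Equivalent Reformulation

An affine change of variables preserves the form (1), so we may take $\Omega=[-1,1]^n$ and $\Omega_r=[-r,r]^n$. Put

$$
p_{kl}=\frac{\beta_{kl}}{\sum_i\beta_{ki}},\qquad \bar\alpha_k=\sum_lp_{kl}\alpha_{kl},\qquad a_{kl}=\alpha_{kl}-\bar\alpha_k,\qquad g=\sum_k\gamma_k\bar\alpha_k .
$$

Then $F(x)=F(0)+g\cdot x+\Lambda(x)$, where

$$
\Lambda=\sum_k\gamma_k\Lambda_k,\qquad \Lambda_k(x)=\ln\sum_lp_{kl}e^{a_{kl}\cdot x}.
$$

Since $\sum_lp_{kl}a_{kl}=0$, Jensen's inequality gives $\Lambda_k\ge0$. With $\psi(z)=e^z-1-z\ge0$ and $w_{kl}=\gamma_kp_{kl}$, the same identity gives

$$
\Psi(x):=\sum_k\gamma_k\bigl(e^{\Lambda_k(x)}-1\bigr)=\sum_{k,l}w_{kl}\,\psi(a_{kl}\cdot x). \tag{2}
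$$

Let $D(r)=\max_{\Omega_r}\Lambda$ and $\Delta(r)=\max_{\Omega_r}\Psi$. By convexity, $D(r)/r$ is nondecreasing.

**Lemma 1.** *(a) $D(r)/2\le W(\Omega_r)\le D(r)$, and $W(\Omega_r)=D(r)$ if $F$ is even.*

*(b) $D(r)\le\Delta(r)$. If $W(\Omega_r)\le\gamma_{\min}/2$, then $\Delta(r)\le2(e-1)W(\Omega_r)$.*

*Proof.* The tangent plane at 0 and its translate by $D(r)$ form a valid pair. Conversely, for any valid pair and any $x\in\Omega_r$,

$$
\mathrm{UF}(0)-\mathrm{LF}(0)\ge\tfrac12\bigl(F(x)+F(-x)\bigr)-F(0)=\tfrac12\bigl(\Lambda(x)+\Lambda(-x)\bigr).
$$

This proves (a). The first claim of (b) follows from $z\le e^z-1$. If $W(\Omega_r)\le\gamma_{\min}/2$, then (a) gives $\Lambda_k\le1$ on $\Omega_r$. Hence $e^{\Lambda_k}-1\le(e-1)\Lambda_k$ there, and (a) completes the proof. ∎

**Definition 2.** A *procedure* is a polynomial-time algorithm that receives rational data for $F$ and $\Omega$ and a rational $\delta>0$ in binary, and returns a valid rational pair $\mathrm{LF},\mathrm{UF}$ on $\Omega$. It has *loss $\kappa$ at scale $R$* if its gap is at most $\kappa W(\Omega_R)+\delta$ whenever $W(\Omega_R)\le\gamma_{\min}/2$. Both $\kappa$ and $R$ may depend on $M$.

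## 3. Key Strategies of the Linearization

We use a single index $\nu=(k,l)$ and put $s_\nu=\|a_\nu\|_1$, the maximum of $a_\nu\cdot x$ on $\Omega$.

### 3.1. Quadratic Bounding of the Terms

Define

$$
K(z)=\frac{2\psi(z)}{z^2}=\int_0^1e^{\theta z}\,2(1-\theta)\,d\theta .
$$

This function is increasing, so $\psi(z)\le\frac12K(s)z^2$ for $z\le s$. This is the majorant behind Bennett's inequality [11]. By (2),

$$
\Psi(x)\le x^TQx\quad\text{on }\Omega,\qquad Q=\tfrac12\sum_\nu w_\nu K(s_\nu)\,a_\nu a_\nu^T . \tag{3}
$$

### 3.2. Semidefinite Bounding of the Sum

For a positive semidefinite matrix $A$, let

$$
\mathrm{sdp}(A)=\max\{\langle A,X\rangle: X\succeq0,\ X_{ii}=1\text{ for all }i\}.
$$

The theorem of Rietz [8] and Nesterov [9] states that

$$
\max_\Omega x^TAx\le\mathrm{sdp}(A)\le\frac\pi2\max_\Omega x^TAx. \tag{4}
$$

Put $S=\mathrm{sdp}(Q)$. By (3) and (4), $\Delta(1)\le S$.

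### 3.3. Interpolation between Two Estimates

The matrix $Q$ can greatly overestimate $\Psi$. The next lemma controls this overestimate by the size of $\Psi$ on a larger box.

**Lemma 3.** *For every $R\ge1$,*

$$
S\le\Bigl(\frac\pi2\Bigr)^{1-1/R}\,\frac{M^{1/R}}{R^2}\,\Delta(R).
$$

*Proof.* Let $X$ attain $S$, and put $v_\nu=a_\nu^TXa_\nu$. Since $X\succeq0$ and $|X_{ij}|\le1$, we have $0\le v_\nu\le s_\nu^2$.

First, $z^2\le\psi(z)+\psi(-z)$. So for $x\in\Omega$,

$$
R^2\sum_\nu w_\nu(a_\nu\cdot x)^2\le\Psi(Rx)+\Psi(-Rx)\le2\Delta(R).
$$

Applying (4) to $\sum_\nu w_\nu a_\nu a_\nu^T$ gives

$$
\sum_\nu w_\nu v_\nu\le\pi\Delta(R)/R^2. \tag{5}
$$

Second, evaluating (2) at $x=R\,\mathrm{sign}(a_\nu)$ shows that $w_\nu\psi(Rs_\nu)\le\Delta(R)$. Therefore

$$
\sum_\nu w_\nu v_\nu K(Rs_\nu)\le\frac2{R^2}\sum_\nu w_\nu\psi(Rs_\nu)\le2M\Delta(R)/R^2. \tag{6}
$$

Finally, $2(1-\theta)\,d\theta$ is a probability measure, so $K(s)\le K(Rs)^{1/R}$ by Jensen's inequality. Hölder's inequality now gives

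$$
2S=\sum_\nu w_\nu v_\nu K(s_\nu)\le\Bigl(\sum_\nu w_\nu v_\nu\Bigr)^{1-1/R}\Bigl(\sum_\nu w_\nu v_\nu K(Rs_\nu)\Bigr)^{1/R}.
$$

Substitute (5) and (6). ∎

## 4. Algorithm and Its Optimality

### 4.1. Algorithm Statement

*Step 1 (centering).* Rescale $\Omega$ to $[-1,1]^n$, and compute $g$, $w_\nu$, $a_\nu$, and $s_\nu$.

*Step 2 (bounding).* Form $Q$ by (3) and compute $S=\mathrm{sdp}(Q)$.

*Step 3 (output).* Return $\mathrm{LF}(x)=F(0)+g\cdot x$ and $\mathrm{UF}(x)=\mathrm{LF}(x)+S$.

Let $R_M$ be the unique root $R>1$ of $R^2=6M^{1/R}$. Taking logarithms shows that

$$
R_M=\bigl(\tfrac12+o(1)\bigr)\frac{\ln M}{\ln\ln M}.
$$

For example, $R_M<8$ for all $M\le10^8$.

**Theorem 4.** *The returned pair is valid on $\Omega$. For every $R\ge1$ with $W(\Omega_R)\le\gamma_{\min}/2$, its gap satisfies*

$$
S\le6M^{1/R}R^{-2}\,W(\Omega_R).
$$

*Consequently, a single procedure has loss $6M^{1/R}R^{-2}$ at every scale $R\ge1$, and in particular loss 1 at scale $R_M$.*

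*Proof.* Validity follows from $0\le\Lambda\le\Psi\le S$ on $\Omega$. The estimate follows from Lemmas 3 and 1(b), since $\pi(e-1)<6$.

For rational data, evaluate the products $p_\nu K(s_\nu)$ through their logarithms. If some $p_\nu\psi(s_\nu)$ exceeds 2, then some $\Lambda_k$ exceeds 1 at a point of $\Omega$. The hypothesis then fails for every $R$, and constants obtained by interval arithmetic may be returned. Otherwise the entries of $Q$ are $O(M\max_k\gamma_k)$. They, and then $S$, can be computed to any accuracy in time polynomial in the input size and the number of digits. Rounding outward adds at most $\delta$ to the gap. ∎

**Corollary 5.** *If $T=1$ and $\gamma_1=1$, then $S$ may be replaced by $\ln(1+S)$ in Step 3. With no restriction on the gap, one then has*

$$
\ln(1+S)\le W(\Omega_{2R_M}),\qquad \max_\Omega\mathrm{UF}\le\max_{\Omega_{2R_M+1}}F .
$$

*Proof.* Here $\Lambda=\ln(1+\Psi)$, which gives validity. Lemma 3 gives $S\le\Delta(R_M)$, so

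$$
\ln(1+S)\le D(R_M)\le\tfrac12D(2R_M)\le W(\Omega_{2R_M}).
$$

Let $R=2R_M+1$ and $\eta=\max_{\Omega_R}F-F(0)$. Convexity gives $R\|g\|_1\le\eta$. On $\Omega_R$ we have $\Lambda(x)\le F(x)+F(-x)-2F(0)\le2\eta$, so $D(R_M)\le2R_M\eta/R$. Hence $\|g\|_1+\ln(1+S)\le\eta$. ∎

The method of [1] discards a box when $\max_\Omega\mathrm{UF}<0$ for the reversed constraint. For a single reversed posynomial, this test now succeeds whenever the constraint is violated throughout $\Omega_{2R_M+1}$.

**Remark 6.** Only the reversed constraint needs Step 2, and the linear programs of [1] keep their size. Suppose that $F$ is not affine and that the box shrinks homothetically to its center. Taylor expansion and (4) then show that the gap is of second order and at most $\pi/2+o(1)$ times the least gap on the same box.

### 4.2. Construction of Hard Instances

Call a random vector $a$ *symmetric* if $-a$ has the same distribution, and put

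$$
\mu_r(a)=\max_{x\in\{\pm1\}^n}\mathbb E\,e^{r\,a\cdot x}.
$$

The first lemma turns such a vector into a posynomial by sampling, as in the randomized clique reductions of [12].

**Lemma 7.** *Let $R\ge1$, and let $a\in\mathbb R^n$ be symmetric with $\|a\|_1\le s$. Take $m\ge8(n+4)e^{Rs}$ independent copies $a_1,\dots,a_m$ and a number $0<\tau\le e^{-Rs}/2$. Put*

$$
F(x)=\ln\Bigl(1+\frac\tau m\sum_{l=1}^m\cosh(a_l\cdot x)\Bigr). \tag{7}
$$

*Then $F$ has the form (1) with $T=1$, $\gamma_1=1$, and $M=2m+1$, and $W(\Omega_R)\le\frac12$. With probability at least $0.9$,*

$$
W(\Omega)\ge\tfrac14\tau\bigl(\mu_1(a)-2\bigr),\qquad W(\Omega_R)\le2\tau\mu_R(a).
$$

*Proof.* For $r\in\{1,R\}$, let $A_r$ be the maximum of $\frac1m\sum_l\cosh(r\,a_l\cdot x)$ on $\Omega$. It is attained at a vertex, and $\tau A_r\le\frac12$. Since $F$ is even, Lemma 1 gives $W(\Omega_r)=\ln(1+\tau A_r)-\ln(1+\tau)$. Therefore

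$$
\tfrac12\tau(A_r-1)\le W(\Omega_r)\le\tau(A_r-1).
$$

At a fixed vertex, the summands $\cosh(r\,a_l\cdot x)$ lie in $[0,e^{Rs}]$ and have mean $\mathbb Ee^{r\,a\cdot x}\ge1$. By Chernoff's bounds, their average is within a factor 2 of this mean, except with probability $2\exp(-me^{-Rs}/8)$. A union bound over the vertices and the two values of $r$ leaves a failure probability of at most $4\cdot2^ne^{-n-4}<0.1$. ∎

The second lemma adapts the graph test of Samorodnitsky and Trevisan [13], in the Hadamard-code form of Khot [14] and with the Fourier argument of Håstad and Wigderson [15]. Here the test must control an exponential moment instead of an acceptance probability.

**Lemma 8.** *There is an absolute constant $0<c\le1$ with the following property. Let $R\ge1$, let $\lambda\ge4$ be an integer, let $0<\zeta\le1$, and put*

$$
t=\lceil\lambda^2R^2\rceil,\qquad u=\lceil2R\lambda t/(c\zeta^3)\rceil .
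$$

*Suppose that $N$ linear equations over $\mathbb F_2$ are given, each in three distinct variables. In time polynomial in $n=(4N)^u$, one can sample a symmetric rational vector $a\in\mathbb R^n$ with $\|a\|_1\le\lambda t$ such that:*

*(i) if some assignment violates at most a fraction $1/(2tu)$ of the equations, then $\mu_1(a)\ge e^{(\lambda-2)t}$;*

*(ii) if every assignment violates at least a fraction $\zeta$, then $\mu_R(a)\le e^t$.*

*Proof.* *The game.* Choose a uniform $u$-tuple $C$ of equations and a uniform variable in each, forming a tuple $V$. The first player sees $C$ and answers with $\xi\in\mathbb F_2^{3u}$, which must satisfy all $u$ equations. The second player sees $V$ and answers with $\xi'\in\mathbb F_2^u$. They win if $P\xi=\xi'$, where $P$ selects the coordinates of $V$.

In case (ii), the game with $u=1$ has value at most $1-\zeta/3$. The parallel repetition theorem [16, 17] states that $u$ repetitions of a game of value $1-\eta$ with bounded answer sets have value $\exp(-\Omega(\eta^3u))$. So, for a suitable $c$, our game has value

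$$
\omega\le e^{-c\zeta^3u}\le e^{-2R\lambda t}.
$$

*The variables.* Let $H\subset\mathbb F_2^{3u}$ be spanned by the $u$ vectors that equal $(1,1,1)$ on one triple and vanish elsewhere. For $v\in H$, the product $v\cdot\xi$ takes the same value $\rho_C(v)$ on all answers $\xi$ satisfying $C$.

Introduce one real variable $x_C(b)$ for each $C$ and each representative $b$ of a coset of $H$. There are $(4N)^u$ variables. Extend the notation by

$$
x_C(b+v)=(-1)^{\rho_C(v)}x_C(b),\qquad v\in H.
$$

At a vertex $x$, each $x_C$ is a $\pm1$-valued function on $\mathbb F_2^{3u}$. By the last identity, its Fourier coefficient $\hat x_C(\xi)$ vanishes unless $\xi$ satisfies $C$.

*The vector.* Draw $V$. Given $V$, draw $C_1,\dots,C_t$ independently from the conditional distribution of $C$, with projections $P_1,\dots,P_t$. For $1\le i,j\le t$, draw independent uniform vectors $e_i\in\mathbb F_2^u$ and $b_j\in\mathbb F_2^{3u}$ and uniform signs $\theta_i,\theta'_j$. Define $a$ by

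$$
a\cdot x=\frac\lambda t\sum_{i,j=1}^tZ_{ij},\qquad Z_{ij}=\theta_i\theta'_j\;x_{C_j}(b_j+P_j^Te_i).
$$

This vector is symmetric, and $\|a\|_1\le\lambda t$.

*Case (i).* Let $\xi_C$ and $\xi_V$ be the restrictions of the good assignment. Set $x_C(b)=(-1)^{b\cdot\xi_C}$ whenever $\xi_C$ satisfies $C$, and give the remaining variables arbitrary signs. With probability at least $\frac12$, all $C_j$ are satisfied. In that event

$$
x_{C_j}(b_j+P_j^Te_i)=(-1)^{e_i\cdot\xi_V}(-1)^{b_j\cdot\xi_{C_j}},
$$

so the signs make every $Z_{ij}$ equal to 1 with probability at least $4^{-t}$. Thus $\mu_1(a)\ge\frac124^{-t}e^{\lambda t}\ge e^{(\lambda-2)t}$.

*Case (ii).* Fix a vertex $x$ and a nonempty set $I$ of pairs $(i,j)$. We claim that

$$
\Bigl|\mathbb E\prod_{(i,j)\in I}Z_{ij}\Bigr|\le\sqrt\omega . \tag{8}
$$

Assume by symmetry that $(1,1)\in I$. Condition on $V$, the signs, the $e_i$ with $i\ne1$, and the $(C_j,b_j)$ with $j\ne1$. The product then has the form

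$$
\varphi(e_1)\,\varphi'_{C_1}(b_1)\,x_{C_1}(b_1+P_1^Te_1).
$$

Here $\varphi$ collects the factors with $j\ne1$ and does not depend on $C_1$ or $b_1$. Both $\varphi$ and $\varphi'_{C_1}$ are $\pm1$-valued. The average over $e_1$ and $b_1$ equals

$$
\sum_\xi\hat x_{C_1}(\xi)\,\hat\varphi'_{C_1}(\xi)\,\hat\varphi(P_1\xi).
$$

By the Cauchy–Schwarz inequality and Parseval's identity, its square is at most $\sum_\xi\hat x_{C_1}(\xi)^2\hat\varphi(P_1\xi)^2$.

The expectation of this last sum is the winning probability of the following strategy. The first player answers $\xi$ with probability $\hat x_{C_1}(\xi)^2$. The second player, knowing $V$, privately samples the conditioned data and answers $\xi'$ with probability $\hat\varphi(\xi')^2$. That probability is at most $\omega$, so Jensen's inequality proves (8).

Put $\sigma=R\lambda/t$. Expanding $e^{R\,a\cdot x}=\prod_{i,j}(\cosh\sigma+Z_{ij}\sinh\sigma)$ and using (8), we obtain

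$$
\mathbb Ee^{R\,a\cdot x}\le(\cosh\sigma)^{t^2}+\sqrt\omega\,e^{\sigma t^2}\le e^{\lambda^2R^2/2}+1\le e^t. \qquad∎
$$

### 4.3. Limits of Polynomial-Time Procedures

We use two published results on systems of $N$ equations over $\mathbb F_2$ with three variables each. Both concern the least fraction of equations that an assignment must violate.

- **Håstad [18].** For every fixed $\eta\in(0,\frac16)$, it is NP-hard to distinguish a fraction at most $\eta$ from a fraction at least $\frac13$.
- **Khot and Ponnuswami [19].** SAT reduces in quasi-polynomial time to distinguishing a fraction at most $2^{-\Omega(\sqrt{\log N})}$ from a fraction at least $\Omega((\log N)^{-3})$.

The three variables may be assumed distinct. Indeed, replace $z_1+z_2+z_3=b$ by $z_1+q_1+q_2=0$, $z_2+q_2+q_3=0$, and $z_3+q_3+q_1=b$, with new variables $q_i$. This divides the least violated fraction by 3.

**Theorem 9.** *The following statements hold even for $T=1$.*

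*(a) Fix $R\ge1$ and $0<\varepsilon<1/R$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no procedure has loss $M^{1/R-\varepsilon}$ at scale $R$.*

*(b) Fix $0<\varepsilon<\frac13$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$, no procedure has constant loss at scale $(\ln M)^{1/3-\varepsilon}$.*

*Proof.* Let $a$ be the sum of $h$ independent copies of the vector in Lemma 8, and put $s=\lambda th$. By independence, $\mu_1(a)\ge e^{(\lambda-2)th}$ in case (i), and $\mu_R(a)\le e^{th}$ in case (ii).

Form (7), with $m$ and a power of two $\tau$ chosen within constant factors of their bounds in Lemma 7. Then $M=O(ne^{R\lambda th})$. Run a procedure of loss $\kappa\ge1$ at a scale not exceeding $R$, with $\delta=\tau$. With probability at least $0.9$:

- in case (i), its gap is at least $W(\Omega)\ge\tau e^{(\lambda-2)th}/8$;
- in case (ii), its gap is at most $\kappa W(\Omega_R)+\tau\le3\kappa\tau e^{th}$.

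The gap of a rational pair is easy to compute. The two cases are therefore distinguished whenever

$$
24\kappa<e^{(\lambda-3)th}. \tag{9}
$$

For (a), fix $\lambda$ with $(\lambda-3)/(R\lambda+1)>1/R-\varepsilon$, and take $\zeta=\frac19$. Then $t$ and $u$ are constants, so Håstad's theorem supplies the two cases of Lemma 8. Take $h=\lceil\ln n\rceil$. Then $M=O(e^{(R\lambda+1)th})$ is polynomial in $N$, and (9) holds with $\kappa=M^{1/R-\varepsilon}$ for large $N$.

For (b), use the theorem of Khot and Ponnuswami. Take $\lambda=4$, $h=1$, and $R=(\log N)^B$ with $B$ fixed. Then $t=O(R^2)$ and $u=O(R^3(\log N)^9)$. The violated fraction in the first case is thus below $1/(2tu)$ for large $N$. Moreover,

$$
\ln M=O(u\log N+Rt)=O\bigl((\log N)^{3B+10}\bigr).
$$

So the reduction takes quasi-polynomial time, and $(\ln M)^{1/3-\varepsilon}\le R$ if $B$ is large enough. Since $t\to\infty$, (9) holds for every constant $\kappa$. ∎

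### 4.4. Limits of Termwise Bounding

Let $T=1$ and $\gamma_1=1$. Call $\mathrm{UF}$ *termwise of degree $d$* if there are polynomials $q_l(x)$ of degree at most $d$ such that, on $\Omega$,

$$
q_l(x)\ge\beta_le^{\alpha_l\cdot x}\quad\text{for all }l,\qquad \mathrm{UF}\ge\ln\sum_lq_l .
$$

No limit is placed on the work needed to find or verify these inequalities. The upper bound of [1] is termwise of degree one. The bound of Section 4.1 is termwise of degree two once $g\cdot x$ is subtracted from $F$, and the functions below have $g=0$.

**Theorem 10.** *Fix $d\ge2$, $0<\varepsilon<1$, and $\kappa>0$. Put $j=\lfloor d/2\rfloor$ and*

$$
R=\frac{1-\varepsilon}{2j}\cdot\frac{\ln M}{\ln\ln M}.
$$

*For all large $M$, there is an even function $F$ with $T=1$, $\gamma_1=1$, at most $M$ terms, and $W(\Omega_R)\le\frac12$, for which every valid pair with a termwise upper bound of degree $d$ has gap greater than $\kappa W(\Omega_R)$.*

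*Proof.* Put $L=\ln M-3\ln\ln M$ and $s=L/R$. Choose $n$ of the form $2^i-1$ with $L^2\le n\le3L^2$. Let $a$ be $s/n$ times a uniform sign vector. Then

$$
\mu_R(a)=\cosh(L/n)^n\le e^{1/2}.
$$

Lemma 7, with the least admissible $m$, gives a function (7) with $W(\Omega_R)\le4\tau$. It has $O(ne^L)=O(M/\ln M)$ terms.

We use the standard duality between polynomial majorants and limited independence. The dual BCH construction [20] gives a multiplicative subgroup $\mathcal C\subset\{\pm1\}^n$ with three properties: it contains $\pm(1,\dots,1)$, it has at most $2(n+1)^j$ elements, and its uniform distribution is $(2j+1)$-wise independent. A polynomial of degree at most $d$ thus has the same average on each coset of $\mathcal C$ as on all vertices.

For a nonconstant term $\beta_le^{\alpha_l\cdot x}$ of (7), take the coset containing $\pm\mathrm{sign}(\alpha_l)$. This coset is closed under negation. The average of $q_l$ on it is therefore at least that of $\beta_l\cosh(\alpha_l\cdot x)$, which is at least

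$$
\beta_l(1+z),\qquad z=\frac{\cosh s-1}{(n+1)^j}.
$$

The majorant of the constant term is at least 1. Summing over the terms shows that $\sum_lq_l(x)\ge1+\tau(1+z)$ at some vertex $x$.

At that vertex, $F(x)\le\ln(1+\tau)+W(\Omega_R)$. Also $\tau(1+z)\le\frac12$. Hence the gap is at least

$$
\mathrm{UF}(x)-F(x)\ge\tfrac12\tau z-W(\Omega_R)\ge\Bigl(\frac z8-1\Bigr)W(\Omega_R).
$$

Finally, $e^s=(\ln M)^{2j/(1-\varepsilon)-o(1)}$ and $(n+1)^j=O((\ln M)^{2j})$, so $z\to\infty$. ∎

For $d=2$ and $d=3$, this matches $R_M$ up to a factor $1+o(1)$.

### 4.5. Products with a Large Gap

**Theorem 11.** *Fix $0<\varepsilon<1$ and let $R=2^{(\log M)^{1-\varepsilon}}$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$, no procedure has gap at most $W(\Omega_R)+\delta$ on all inputs, even if every factor has three terms.*

*Proof.* For a rational matrix with rows $a_1,\dots,a_m$ and at most $m$ columns, let

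$$
\chi=\max_\Omega\sum_l|a_l\cdot x|^3 .
$$

Bhaskara and Vijayaraghavan [10] show, under the stated assumption, that $\chi$ cannot be approximated in polynomial time within $2^{(\log m)^{1-\varepsilon'}}$ for any fixed $\varepsilon'>0$.

Scale so that $\max_l\|a_l\|_1=1$. Then $\chi\ge1$. Choose $I$ with $8m\le2^I<16m$, let $b$ range over $1,\frac12,\dots,2^{-I}$, and put

$$
G(z)=\sum_bb^2\max\{|z|-b\ln2,\,0\}.
$$

Summing a geometric series gives $G(z)\le3|z|^3$. If $1/(2m)\le|z|\le1$, the term with $|z|/4<b\le|z|/2$ gives $G(z)\ge|z|^3/32$. Values of $|a_l\cdot x|$ below $1/(2m)$ contribute at most $\chi/8$ to $\chi$.

With $J=2^{I+5}$, define

$$
F(x)=\sum_{l,b}\frac{b^2}J\ln\bigl(1+2^{-Jb}e^{Ja_l\cdot x}+2^{-Jb}e^{-Ja_l\cdot x}\bigr).
$$

This function is even and has $M=O(m\log m)$ terms. It exceeds $\sum_lG(a_l\cdot x)$ by between 0 and $\frac43m(\ln3)/J<\frac1{170}$. Lemma 1 gives

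$$
W(\Omega)\ge\frac{7\chi}{256}-\frac1{170}\ge\frac\chi{50},\qquad W(\Omega_R)\le3R^3\chi+\frac1{170}.
$$

With $\delta=\frac12$, the procedure would return a gap between $\chi/50$ and $4R^3\chi$. This contradicts the cited result with $\varepsilon'=\varepsilon/2$. ∎

## 5. Examples

Both examples are evaluated analytically. The two-part gap is the constant difference obtained by applying formulas (26) and (27) of [1] to the same function.

**Example 12.** Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix, and take

$$
F(x)=\ln\Bigl(\frac1n\sum_i\cosh(h_i\cdot x)\Bigr),\qquad \Omega=[-\rho,\rho]^n .
$$

Here $M=2n$ and $\nabla^2F(0)=I$. With $s=n\rho$, the following relations hold as $\rho\to0$:

| Quantity | Value |
|---|---|
| Least gap on $\Omega_R$ | $\sim nR^2\rho^2/2$ |
| Gap of Section 4.1 on $\Omega$ | $K(s)\,n\rho^2/2\sim n\rho^2/2$ |
| Two-part gap on $\Omega$ | $2\bigl(\ln\frac{\sinh s}s+s\coth s-1\bigr)\sim n^2\rho^2$ |

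The two-part linearization thus loses $M/R^2$ and needs $R\ge\sqrt M$ to reach loss 1. The new pair is asymptotically optimal on $\Omega$ itself.

**Example 13** (see [1, Example 16]). Consider the reversed constraint function

$$
(8y_2y_3^{1.1}+2y_2y_3)(0.2y_1^{-2}y_3^5+0.6y_2y_4^{-1})
$$

on the box $|\ln y_i|\le\rho$. As $\rho\to0$, each factor contributes

$$
\tfrac12\rho^2\Bigl[\sum_lp_l\|\alpha_l\|_1^2+\Bigl(\sum_lp_l\|\alpha_l\|_1\Bigr)^2\Bigr]+o(\rho^2)
$$

to the two-part gap, for a total of about $17.23\rho^2$. The Hessian of $F$ at 0 is $0.0016\,e_3e_3^T+0.1875\,vv^T$, with $v=(-2,-1,5,1)^T$. Its semidefinite bound is exact, so the new gap and the least gap are both about $7.59\rho^2$.

## 6. Concluding Remarks

For gaps at most $\gamma_{\min}/2$, the least loss of a polynomial-time linearization at a fixed scale $R$ is $M^{1/R}$, up to an arbitrarily small change in the exponent, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The scale at which the loss disappears is $(\frac12+o(1))\ln M/\ln\ln M$ for termwise bounds of degree two or three. For arbitrary procedures, Theorems 4 and 9 place that scale only between $(\ln M)^{1/3-\varepsilon}$ and $R_M$, the lower bound being conditional, and its exact order remains open. These guarantees concern individual boxes. Their effect on the size of a branch-and-bound tree has not been analyzed here.
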